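# A Polynomial Pivot Bound for Dantzig–Wolfe Decomposition with Nontangential Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In its original form, Dantzig–Wolfe decomposition is the primal simplex method applied to a master problem. It stores only a basis and makes one pivot per subproblem, and it can require exponentially many pivots. This paper shows that a different choice of entering columns makes the number of pivots polynomial. Each subproblem is truncated to one scaled gradient step from the current master solution, and that solution is itself pivoted into the basis after each improvement. The problem has a linear objective, $m$ linear coupling equations, and a compact convex set with a $\nu$-self-concordant barrier. From a suitably centered starting point, $O(m^8\nu\log(2/\varepsilon))$ pivots reduce the optimality gap by the factor $\varepsilon$, however ties are broken in degenerate pivots. If old columns are fixed at zero after each improvement, the bound becomes $O(m^{3/2}\nu\log(2/\varepsilon))$. A big-M construction supplies the starting point. The columns are interior points of the set, and arithmetic is assumed exact.

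**Keywords:** Dantzig–Wolfe Decomposition, Simplex Method, Nontangential Cuts, Complexity

## 1. Introduction

Let $X$ be a compact convex subset of $R^n$ with nonempty interior. The problem studied here is

$$\text{P:}\qquad f^*=\min\ cx\quad\text{s.t.}\quad Ax=b,\ \ x\in X,$$

where juxtaposed vectors denote a dot product. Assume that P is feasible, that $A$ has $m\ge1$ linearly independent rows, and that $c$ is not in the row space of $A$. A convex program with nonlinear objective and constraints takes this form once their truncated epigraphs are included in $X$. The Lagrangian dual of P is

$$\text{D:}\qquad \max_{u\in R^m}\ L(u),\qquad L(u)=\min_{x\in X}\{cx+u(Ax-b)\}.$$

As in Wolfe's generalized programming (see Dantzig [1963]), let every point of $X$ be a column of the master problem

$$\min\ \sum_i\pi_i\,cx_i\quad\text{s.t.}\quad\sum_i\pi_i(Ax_i-b)=0,\quad\sum_i\pi_i=1,\quad\pi\ge0 .$$

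A basis consists of $m+1$ points for which the vectors $(Ax_i-b,1)$ are linearly independent. A feasible basis determines a solution $y=\sum_i\pi_ix_i$ of the constraints of P. It also determines multipliers $(w,u)$ with $w=cx_i+u(Ax_i-b)$ for every basic $x_i$. Then $w=cy$, and the reduced cost of a point $x$ is $s(x-y)$, where $s=c+A^Tu$ is the *price vector*. The method of Dantzig and Wolfe [1960] reads as follows.

**The Dantzig–Wolfe Algorithm**

Step 0: Find a feasible basis.

Step 1: Compute $s$, and solve the subproblem $\min\{sx:x\in X\}$. If its solution has zero reduced cost, stop.

Step 2: Pivot that solution into the basis by the minimum ratio test. Discard the leaving column and go to Step 1.

When $X$ is a large simplex, this is the ordinary simplex method with Dantzig's rule, which can take exponentially many pivots (Klee and Minty [1972]). Keeping all columns and solving each master problem to optimality gives the cutting plane algorithm, whose worst case is also exponential (Nesterov [2004], Section 3.3). Topkis [1970] and Eaves and Zangwill [1971] give conditions for convergence when cuts are dropped.

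The familiar polynomial alternatives abandon simplex multipliers. They use centers of a localization set (Vaidya [1996], Lee et al. [2015]) or Newton steps on a smoothed master problem (Zhao [2001]). Inexact subproblems are treated by Zakeri et al. [2000] and, in a model where work in the multiplier space is free, by Fomin and Gasnikov [2026]. Among simplex methods, that of Kelner and Spielman [2006] is polynomial but works on a sequence of randomly perturbed and rescaled programs. Kukharenko and Sanità [2024] bound the number of consecutive degenerate pivots with the help of a known improving direction.

Lawphongpanich [2001] proposed starting the subproblem algorithm at the master solution $y$ and truncating it, possibly after one step. The resulting cuts need not be tangential to $L$. He proved convergence when all columns are kept and each master problem is solved to optimality. His experiments also showed that truncation reduces the number of simplex iterations spent on the *master* problems, an effect that the convergence theory does not address.

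This paper proves that truncation can reduce the worst-case number of master pivots from exponential to polynomial, even when only a basis is stored. The rule that generates a column has no memory. It receives $y$ and $s$, uses a barrier for $X$, and has no access to $A$ or $b$. The master only computes multipliers, forms the solution $y$, and pivots. After each improvement, one extra pivot with zero reduced cost brings $y$ into the basis.

With a $\nu$-self-concordant barrier and a suitably centered starting point, $O(m^8\nu\log(2/\varepsilon))$ pivots reduce the gap by the factor $\varepsilon$. To my knowledge, no polynomial bound on the total number of pivots was known for a decomposition of this kind. The result relies on interior columns, so it does not give a polynomial pivot rule for the simplex method restricted to the original columns of a linear program.

Section 2 states the algorithm and bounds the number of consecutive degenerate pivots. Section 3 proves the polynomial bound. Section 4 treats a faster variant, dual solutions, starting points, and linear programs.

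## 2. A Nontangential Simplex Algorithm

Let $F$ be a $\nu$-self-concordant barrier for $X$, so that $\nu\ge1$. For example, the logarithmic barrier of a polytope with $\nu$ inequalities qualifies. For an interior point $y$, write $H(y)=\nabla^2F(y)$ and $\|h\|_y^2=hH(y)h$. Let $\omega(r)=r-\ln(1+r)$, which is increasing and is at least $r^2/4$ on $[0,1]$. The following facts are standard (Nesterov and Nemirovskii [1994], Chapter 2; Nesterov [2004], Chapter 4). In them, $r=\|x-y\|_y$.

a) If $r<1$, then $x$ is interior and, for every $h$,
$$(1-r)\|h\|_y\le\|h\|_x\le\frac{\|h\|_y}{1-r},\qquad|(\nabla F(x)-\nabla F(y))h|\le\frac{r}{1-r}\|h\|_y .$$

b) For interior $x$, the quantity $F(x)-F(y)-\nabla F(y)(x-y)$ is at least $\omega(r)$. It is at most $r^2$ when $r\le1/2$.

c) For $x\in X$ and $0\le t<1$, we have $F(y+t(x-y))\le F(y)-\nu\ln(1-t)$.

d) If $t>0$ and $|(ts+\nabla F(y))h|\le\|h\|_y/4$ for every $h$, then $sy-\min_{x\in X}sx\le2\nu/t$.

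Given parameters $\lambda\ge2$ and $0<\eta\le1/2$, define

$$Q(y)=H(y)+\lambda^2\nabla F(y)\nabla F(y)^T,\qquad\langle h,h'\rangle_y=hQ(y)h' .$$

Let $|h|_y$ be the associated norm and $|s|_y^*=(sQ(y)^{-1}s)^{1/2}$ its dual. The algorithmic map for the subproblem is

$$\Gamma(y,s)=y-\eta\,\frac{Q(y)^{-1}s}{|s|_y^*},\qquad s\ne0 .$$

Without the rank-one term in $Q$, this is the affine scaling step of Dikin [1967]. Barnes et al. [1988] made affine scaling polynomial by adding centering steps, and the rank-one term serves that purpose here. If $X$ is a product of blocks and $F$ is a sum of block barriers, the Sherman–Morrison formula evaluates $\Gamma$ by separate block computations and a few scalar sums.

By (a) and (b), the point $x=\Gamma(y,s)$ is interior, and its step $d=x-y$ satisfies

$$|d|_y=\eta,\qquad sh=-\frac{|s|_y^*}{\eta}\langle d,h\rangle_y\ \ \text{for all }h,\qquad F(x)\le F(y)+\frac\eta\lambda+\eta^2. \tag{1}$$

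In particular, $s(x-y)<0$. Price vectors are never zero, because $c$ is not in the row space of $A$.

Let $Y$ be the set of feasible points in the interior of $X$. Assume until Theorem 4 that $Y$ is nonempty. For $w>f^*$, define the nonincreasing function

$$\beta(w)=\min\{F(y):y\in Y,\ cy\le w\}.$$

The *excess* of $y\in Y$ is $\xi(y)=F(y)-\beta(cy)\ge0$. Given a parameter $N\ge100$, call $y$ *central* if

$$\xi(y)\le N^{-2}\qquad\text{and}\qquad\beta(cy)\ge\min_YF+\tfrac14 .$$

Thus a central point lies near the central path and some distance beyond the analytic center. A *starting point* is a central point with excess at most $N^{-2}/2$.

**A Nontangential Simplex Algorithm (NSA)**

Step 0: Let $y$ be a starting point. For $i=1,\dots,m$, choose $u\ne0$ orthogonal to $Ax_l-b$ for all $l<i$, and set $x_i=\Gamma(y,A^Tu)$. Take $\{y,x_1,\dots,x_m\}$ as the basis.

Step 1: Compute the price vector $s$. Pivot $\Gamma(y,s)$ into the basis by the minimum ratio test, breaking ties arbitrarily, and discard the leaving column. If $y$ is still basic, repeat Step 1.

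Step 2: Replace $y$ by the new solution $\sum_i\pi_ix_i$. Pivot it into the basis in place of a column of largest weight $\pi_i$, and go to Step 1.

By (1), the steps in Step 0 form an orthogonal basis of $Q(y)^{-1}\operatorname{range}(A^T)$ for $\langle\cdot,\cdot\rangle_y$. Since $A$ is injective on that subspace, Step 0 produces a feasible basis.

Step 2 also obeys the ratio test. Its entering column has tableau entries $\pi_i$, so all rows with positive weight tie, and the tie goes to the largest pivot element. Afterwards $y$ has weight one and the other columns have weight zero. Consequently, the pivots in Step 1 are degenerate until $y$ leaves, at which point the objective strictly decreases. The map $\Gamma$ is therefore always applied at the current master solution.

A *round* consists of the repetitions of Step 1 and the Step 2 that follows. Round $k=0,1,\dots$ begins with the solution $y_k$, whose value is $w_k=cy_k$. A column generated in the current round is *fresh*. The other basic columns, apart from $y_k$, are *old*.

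**Lemma 1:** No fresh column leaves the basis in Step 1, so a round contains at most $m+2$ pivots. At any pivot in Step 1, if $x_i$ and $x_j$ are distinct basic or entering columns and $x_j$ is fresh, then $\langle x_i-y,x_j-y\rangle_y=0$.

**Proof:** When a fresh column is generated, every basic column has zero reduced cost. By (1), the new step is then orthogonal to $x_i-y$ for every basic $x_i$. Applying this to the later of the two columns proves the second statement.

Let the basis be $\{y,x_1,\dots,x_m\}$, let $s$ be its price vector, and let $y+d$ be the entering column. The tableau entries $a_1,\dots,a_m$ in the rows of zero weight satisfy $Ad=\sum_ia_iA(x_i-y)$. Hence

$$h=d-\sum_{i=1}^ma_i(x_i-y)$$

lies in the null space of $A$, on which every price vector agrees with $c$.

Suppose that $x_j$ is fresh and was generated with price vector $s_j$. Orthogonality and (1) give

$$a_j\,\eta\,|s_j|_y^*=s_jh=ch=sh=sd<0 .$$

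Thus $a_j<0$, and $x_j$ cannot leave. Each degenerate pivot therefore removes one of the $m$ old columns. □

The bound in Lemma 1 is due to $\Gamma$, and Step 2 alone does not provide it. To see this, let $X\subset R^{1+m}$ be the convex hull of the columns $(c_j,A_j)$ of a Klee–Minty program and a sufficiently small ball about the origin. Minimize the first coordinate subject to the others being zero, starting from the basis formed by the origin and the slack columns. Exact subproblems select the same columns as Dantzig's rule. The minimum ratio is zero, and the same leaving columns may be chosen. A single round then contains at least $2^m-1$ pivots.

## 3. A Polynomial Bound

It remains to count the rounds. The difficulty is that old columns may carry weight in the new solution. They can make a step very short, and they can move the solution away from the central path. Lemma 3 excludes the second possibility, and Lemma 4 shows that steps are long on average.

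For $w>f^*$, let $z(w)$ attain $\beta(w)$. Its optimality conditions provide $\tau=\tau(w)\ge0$ such that $\tau(cz(w)-w)=0$ and $\nabla F(z(w))h=-\tau ch$ whenever $Ah=0$. Convexity of $F$ then gives

$$\beta(w')\ge\beta(w)+\tau(w)(w-w'). \tag{2}$$

Define the steepest feasible rate of descent at $y$ by

$$\gamma(y)=\max\{-ch:Ah=0,\ |h|_y\le1\}>0 .$$

Every price vector satisfies $|s|_y^*\ge\gamma(y)$.

**Lemma 2:** Let $y$ be central, and write $w=cy$, $z=z(w)$, $\tau=\tau(w)$, and $\gamma=\gamma(y)$.

(i) If $y'\in Y$, $cy'\le w$, and $F(y')\le\beta(w)+2N^{-2}$, then $\|y'-z\|_z\le3/N$.

(ii) Some vector $p$ satisfies $Ap=0$, $\nabla F(y)p=1$, $\|p\|_y\le2$, and $1/2\le-\tau cp\le3/2$.

(iii) $1/(4\lambda)\le\tau\gamma\le1/\lambda+3/N$.

(iv) If $\xi(y)\ge N^{-2}/2$, then $\tau\gamma\ge1/(13N)$.

**Proof:** Since $\nabla F(z)(y'-z)\ge0$, fact (b) gives $\omega(\|y'-z\|_z)\le F(y')-\beta(w)$. This proves (i), and it gives $\|y-z\|_z\le2/N$ when $y'=y$. Fact (a) now yields

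$$\|y-z\|_y\le3/N,\qquad|\nabla F(y)h+\tau ch|\le3\|h\|_y/N\quad\text{whenever }Ah=0. \tag{3}$$

Suppose that $|\nabla F(y)h|\le\|h\|_y/2$ on the null space of $A$. By (b),

$$\min_YF\ge F(y)+\min_{r\ge0}\{\omega(r)-r/2\}=F(y)+\tfrac12-\ln2>F(y)-\tfrac14,$$

which contradicts centrality. Hence some $p$ has the first three properties in (ii), and the fourth follows from (3).

The lower bound in (iii) follows from $|p|_y\le(4+\lambda^2)^{1/2}\le2\lambda$. The upper bound follows from (3) and $|\nabla F(y)h|\le|h|_y/\lambda$.

For (iv), put $a=\nabla F(y)(y-z)\ge\xi(y)\ge N^{-2}/2$ and $h=z-y+ap$. Then $Ah=0$ and $\nabla F(y)h=0$, so $|h|_y=\|h\|_y\le3/N+2a$. Also, $\tau c(z-y)=0$ gives $-\tau ch\ge a/2$. Therefore

$$\tau\gamma\ge\frac{a/2}{3/N+2a}\ge\frac1{12N+4}\ge\frac1{13N}.\qquad\square$$

For the rest of this section, use the parameters

$$N=1000(m+1),\qquad\lambda=N^2,\qquad\eta=N^{-4}. \tag{4}$$

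Write $\psi=N^{-2}$ and $\sigma=2N^{-6}$. By (1), one application of $\Gamma$ increases $F$ by at most $\sigma$.

**Lemma 3:** Every $y_k$ is central.

**Proof:** Assume that $y_0,\dots,y_k$ are central, and write $y'=y_{k+1}=\sum_i\pi_ix_i$ and $w'=cy'$. The sum runs over the $m+1$ basic columns just before Step 2, numbered in order of generation. Each has the form $x_i=\hat y_i+d_i=\Gamma(\hat y_i,s_i)$, where $\hat y_i$ is one of $y_0,\dots,y_k$. Put $\hat w_i=c\hat y_i\ge w'$. Since $\beta(w')\ge\beta(w_0)$, it suffices to obtain a contradiction from $\xi(y')>\psi$.

*A heavy column.* Define

$$e_i=\beta(w')+\psi+\sigma-F(x_i),\qquad r_i=\|x_i-y'\|_{y'} .$$

The induction hypothesis gives $e_i\ge0$. Averaging (b) at $y'$ gives $\sum_i\pi_iF(x_i)\ge F(y')+\sum_i\pi_i\omega(r_i)$. Hence

$$\sum_i\pi_i\bigl(e_i+\omega(r_i)\bigr)<\sigma. \tag{5}$$

The columns of weight at least $1/(2(m+1))=500/N$ carry at least half of the total weight. So some $j$ satisfies

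$$\pi_j\ge500/N,\qquad e_j+\omega(r_j)<2\sigma .$$

In particular, $F(x_j)>\beta(w')+\psi-\sigma$. A column from Step 0 has barrier value at most $\beta(w_0)+\psi/2+\sigma$, which is smaller. Thus $x_j$ and all later columns come from Step 1.

Moreover, $F(\hat y_j)>\beta(w')+\psi-2\sigma$. Together with $\xi(\hat y_j)\le\psi$, this gives

$$\beta(w')-\beta(\hat w_j)<2\sigma,\qquad\xi(\hat y_j)\ge\psi/2. \tag{6}$$

*The later columns.* The points $y'$ and $\hat y_l$, $l\ge j$, have cost at most $\hat w_j$. Their barrier values are at most $\beta(w')+\psi+\sigma\le\beta(\hat w_j)+2\psi$, where the bound for $y'$ uses convexity and $e_i\ge0$. By Lemma 2(i), they all lie within $3/N$ of $z(\hat w_j)$ in its local norm. By (a), their norms $\|\cdot\|$ agree within the factor $1.01$.

For $l\ge j$, put $\rho_l=\|\hat y_l-\hat y_j\|_{\hat y_j}$. It follows that

$$r_l<1,\qquad\rho_l<0.01,\qquad\rho_l\le1.01(2\eta+r_l+r_j).$$

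Now $\omega(r)\ge r^2/4$ gives $r_j\le\sqrt{8\sigma}$. With (5) and the Cauchy–Schwarz inequality, it also gives $\sum_{l>j}\pi_lr_l\le2\sqrt\sigma$. Therefore

$$\sum_{l>j}\pi_l\rho_l\le7N^{-3}. \tag{7}$$

Fix $l>j$. Column $x_j$ was basic when $x_l$ was generated, so

$$0=s_l(x_j-\hat y_l)=s_ld_j+\hat w_j-\hat w_l .$$

Hence $s_ld_j\le0$, and (1) gives $\langle d_j,d_l\rangle_{\hat y_l}\ge0$. With $q_i=\nabla F(\hat y_i)$, we have the identity

$$\begin{aligned}\langle d_j,d_l\rangle_{\hat y_j}-\langle d_j,d_l\rangle_{\hat y_l}={}&d_j\bigl(H(\hat y_j)-H(\hat y_l)\bigr)d_l\\&+\lambda^2(q_jd_j)\bigl((q_j-q_l)d_l\bigr)+\lambda^2\bigl((q_j-q_l)d_j\bigr)(q_ld_l).\end{aligned}$$

By (a), the first term is at most $2.1\rho_l\eta^2$ in absolute value. Because $|q_id_i|\le\eta/\lambda$, the other two together are at most $2.1\lambda\rho_l\eta^2$ in absolute value. Consequently,

$$\langle d_j,d_l\rangle_{\hat y_j}\ge-3\lambda\rho_l\eta^2. \tag{8}$$

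*The decrease in cost.* The columns $x_l$ with $l<j$ were basic when $x_j$ was generated, so $s_j(x_l-\hat y_j)=0$ for them. Using (1), (7), and (8), we obtain

$$\begin{aligned}\hat w_j-w'&=-\sum_l\pi_l\,s_j(x_l-\hat y_j)\\&=\pi_j\eta|s_j|^*_{\hat y_j}+\sum_{l>j}\pi_l\Bigl(\hat w_j-\hat w_l+\frac{|s_j|^*_{\hat y_j}}\eta\langle d_j,d_l\rangle_{\hat y_j}\Bigr)\\&\ge\eta|s_j|^*_{\hat y_j}\Bigl(\frac{500}N-\frac{21}N\Bigr)\ \ge\ \frac{479\,\gamma(\hat y_j)}{N^5}.\end{aligned}$$

By the second part of (6), Lemma 2(iv) applies to $\hat y_j$. Inequality (2) then gives

$$\beta(w')-\beta(\hat w_j)\ge\frac{479}{13N^6}>2\sigma,$$

which contradicts the first part of (6). □

The next lemma shows that a short step must enlarge a normalized determinant of the basis. For $v\in R^m$, define the Euclidean norm

$$[v]_y=\min\{|h|_y:Ah=v\}.$$

Let $\operatorname{vol}_y$ denote the volume, in this norm, of the parallelepiped spanned by a list of vectors. The empty list has volume one. If round $k$ begins with the basis $\{y_k,x_1,\dots,x_m\}$ and $v_i=Ax_i-b$, put

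$$V_k=\frac{\operatorname{vol}_{y_k}(v_1,\dots,v_m)}{\prod_{i=1}^m\max\{\eta,[v_i]_{y_k}\}} .$$

Hadamard's inequality gives $V_k\le1$. The vectors $v_i$ produced by Step 0 are orthogonal and have length $\eta$, so $V_0=1$.

**Lemma 4:** For every $k$,

$$V_{k+1}\ge\frac{\eta\,\gamma(y_k)}{2(m+1)(w_k-w_{k+1})}\,V_k .$$

**Proof:** Write $y=y_k$ and $y'=y_{k+1}$. Let $x_1,\dots,x_{m+1}$ now denote the basis just before Step 2, and let $S$ index its old columns. Put

$$h_i=x_i-y,\qquad v_i=Ah_i,\qquad\ell_i=\max\{\eta,[v_i]_y\}.$$

For a fresh column, $\ell_i=\eta$.

Use the inner product $\langle\cdot,\cdot\rangle_y$ on $R^n$. Let $E_0=Q(y)^{-1}\operatorname{range}(A^T)$, and let $E$ be the span of $E_0$ and $Q(y)^{-1}c$. The orthogonal projection $\Pi$ onto $E$ preserves $Ah$ and $ch$. The projection of $h$ onto $E_0$ has length $[Ah]_y$.

The fresh $h_i$ lie in $E$. By Lemma 1, they are orthogonal to each other and to $\Pi h_i$ for $i\in S$. Since projections do not increase volumes,

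$$\operatorname{vol}(\Pi h_1,\dots,\Pi h_{m+1})\ge\eta^{m+1-|S|}\operatorname{vol}_y(v_i:i\in S)\ge V_k\prod_{i=1}^{m+1}\ell_i. \tag{9}$$

The last inequality holds because deleting a vector from an independent list divides the volume by at most the length of that vector. It is applied to the old columns that left during the round.

The orthogonal complement of $E_0$ in $E$ is the line $E\cap\ker A$. A unit vector $e$ on it has $|ce|=\gamma(y)$. The vector $\Pi(y'-y)=\sum_i\pi_i\Pi h_i$ lies on this line, so its length is $(w_k-w_{k+1})/\gamma(y)$.

Let $x_j$ be the column removed in Step 2. Substituting $\Pi(y'-y)$ for $\Pi h_j$ gives

$$\pi_j\operatorname{vol}(\Pi h_1,\dots,\Pi h_{m+1})=\frac{w_k-w_{k+1}}{\gamma(y)}\operatorname{vol}_y(v_i:i\ne j).$$

Since $\pi_j\ge1/(m+1)$ and $\ell_j\ge\eta$, inequality (9) yields

$$\frac{\operatorname{vol}_y(v_i:i\ne j)}{\prod_{i\ne j}\ell_i}\ge\frac{\eta\,\gamma(y)}{(m+1)(w_k-w_{k+1})}V_k. \tag{10}$$

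The left side of (10) is $V_{k+1}$ computed in the norm at $y$ instead of $y'$. To compare the two norms, note that $F(y')\le\max_iF(x_i)\le\beta(w_k)+\psi+\sigma$. By Lemma 2(i) and (a), both $\|y'-y\|_y$ and $\|y'-y\|_{y'}$ are at most $\rho=7/N$.

Let $p'$ be the vector of Lemma 2(ii) at $y'$. For any $h$, set

$$h'=h-\bigl((\nabla F(y')-\nabla F(y))h\bigr)p' .$$

Then $Ah'=Ah$ and $\nabla F(y')h'=\nabla F(y)h$, while (a) gives

$$\|h'\|_{y'}\le\frac{1+2\rho}{1-\rho}\|h\|_y\le\exp(4\rho)\|h\|_y .$$

Thus $[v]_{y'}\le\exp(4\rho)[v]_y$ for every $v$. The same argument applies with $y$ and $y'$ exchanged. Changing the norm therefore alters the left side of (10) by a factor of at most $\exp(8m\rho)<2$. □

These lemmas combine to give the main result.

**Theorem 1:** Run NSA from a starting point with the parameters in (4). For every way of breaking ties in Step 1, each round has at most $m+2$ pivots, and

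$$w_K-f^*\le(w_0-f^*)\exp\Bigl(-\frac K{\nu N^7}\Bigr)\qquad\text{for all }K\ge1 .$$

Hence, for $0<\varepsilon<1$, NSA finds a feasible $y$ with $cy-f^*\le\varepsilon(w_0-f^*)$ in $O(m^8\nu\log(2/\varepsilon))$ pivots.

**Proof:** The first statement is Lemma 1. Let $t_k=(w_k-w_{k+1})/\gamma(y_k)$. Since $V_0=1\ge V_K$, Lemma 4 shows that the geometric mean of $t_0,\dots,t_{K-1}$ is at least $\eta/(2(m+1))$. The same is then true of their arithmetic mean. By (2), Lemma 2(iii), and Lemma 3,

$$\beta(w_K)-\beta(w_0)\ge\frac1{4\lambda}\sum_{k<K}t_k\ge\frac{K\eta}{8\lambda(m+1)}\ge\frac K{N^7}.$$

On the other hand, apply (c) to the segment from $z(w_0)$ to an optimal solution of P, with $1-t=(w_K-f^*)/(w_0-f^*)$. The resulting point belongs to $Y$ and has cost at most $w_K$. So

$$\beta(w_K)-\beta(w_0)\le\nu\ln\frac{w_0-f^*}{w_K-f^*}. \tag{11}$$

The two bounds prove the theorem. □

## 4. Further Results

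### Fixing Old Columns at Zero

Most of the dependence on $m$ in Theorem 1 comes from old columns. A *modified round* treats them as artificial variables fixed at zero. If some old column has a nonzero tableau entry in Step 1, of either sign, one such column leaves by a degenerate pivot. Otherwise the usual ratio test applies. The proof of Lemma 1 is unchanged, so a modified round also has at most $m+2$ pivots.

At the end of a modified round from $y$ to $y'$, only fresh columns have positive weight. Their steps are orthogonal and have length $\eta$. Hence $t=|y'-y|_y=\eta(\sum_i\pi_i^2)^{1/2}$ satisfies

$$\eta/\sqrt{m+1}\le t\le\eta. \tag{12}$$

Let $\bar u$ be the average of the multipliers that generated the fresh columns, with weights proportional to $\pi_i/|s_i|_y^*$. Then $Q(y)(y'-y)$ is a negative multiple of $\bar s=c+A^T\bar u$. Since $A(y'-y)=0$, the unit vector $e=(y'-y)/t$ attains the maximum that defines $\gamma(y)$. Therefore

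$$\bar s=-\gamma(y)Q(y)e,\qquad cy-cy'=\gamma(y)\,t. \tag{13}$$

**Theorem 2:** Let $N=100$, $\lambda=2600$, and $\eta=1/\lambda$. From a starting point, NSA with modified rounds keeps every $y_k$ central and satisfies

$$w_K-f^*\le(w_0-f^*)\exp\Bigl(-\frac K{4\lambda^2\nu\sqrt{m+1}}\Bigr).$$

It therefore reduces the gap by the factor $\varepsilon\in(0,1)$ in $O(m^{3/2}\nu\log(2/\varepsilon))$ pivots.

**Proof:** Let $y$ be central. By (b), (2), (12), and (13),

$$F(y')-F(y)\le\frac t\lambda+t^2\le\frac t{13N},\qquad\beta(cy')-\beta(cy)\ge\tau(cy)\gamma(y)\,t .$$

If $\xi(y)\ge N^{-2}/2$, Lemma 2(iv) gives $\xi(y')\le\xi(y)$. Otherwise, $\xi(y')\le N^{-2}/2+\eta/(13N)\le N^{-2}$. Thus $y'$ is central.

By Lemma 2(iii) and (12), each round increases $\beta$ by at least $\eta/(4\lambda\sqrt{m+1})$. The result follows from (11). □

One modified round also produces a solution to problem D.

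**Theorem 3:** Under the assumptions of Theorem 1 or Theorem 2, perform a modified round from $y_k$ with the same parameters. Its averaged multiplier satisfies

$$w_k-L(\bar u)\le32\nu(w_k-f^*).$$

**Proof:** Use the notation of Lemma 2 at $y=y_k$, and put $\kappa=\lambda^2\nabla F(y)e$. By (13),

$$\bar s=-\gamma\bigl(H(y)e+\kappa\nabla F(y)\bigr).$$

Multiplying by $p$ gives $-cp=\gamma(eH(y)p+\kappa)$, where $|eH(y)p|\le2$. Lemma 2(iii) gives $\tau\gamma\le1/20$. Hence Lemma 2(ii) yields $0.4\le\tau\gamma\kappa\le1.6$, and so $\kappa\ge8$.

Since $\bar s/(\gamma\kappa)+\nabla F(y)=-H(y)e/\kappa$, fact (d) applies. It gives

$$w_k-L(\bar u)=\bar sy-\min_{x\in X}\bar sx\le2\nu\gamma\kappa\le4\nu/\tau .$$

Finally, $y+p/4$ is feasible and has cost at most $w_k-1/(8\tau)$. Thus $1/\tau\le8(w_k-f^*)$. □

### Finding a Starting Point

An approximate analytic center of $X$ is enough to start either version. Such a point does not involve the coupling constraints, and it is explicit when $X$ is a box or a simplex with its logarithmic barrier. The next theorem does not assume that $Y$ is nonempty.

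**Theorem 4:** Use the parameters of Theorem 1 or Theorem 2. Suppose that

$$F(\bar x)\le\min F+\tfrac14N^{-2},\qquad\Delta\ge\max_Xcx-\min_Xcx,\qquad0<\varepsilon\le\tfrac12N^{-2}.$$

Set $M=8\Delta/\varepsilon$. Then $(\bar x,\frac14,\frac14)$ is a starting point for the problem

$$\min\ cx+M(\alpha_1+\alpha_2)\quad\text{s.t.}\quad Ax+4\alpha_1(b-A\bar x)=b,\quad(x,\alpha_1,\alpha_2)\in X\times[0,1]^2,$$

with the barrier $F(x)-\sum_{i=1}^2\ln(\alpha_i(1-\alpha_i))$. Applied to this problem, NSA finds $x\in X$ such that

$$cx\le f^*+\varepsilon\Delta,\qquad Ax-b=\theta(A\bar x-b)\quad\text{for some }\theta\in[0,\varepsilon].$$

It takes $O(m^8\nu\log(1/\varepsilon))$ pivots, or $O(m^{3/2}\nu\log(1/\varepsilon))$ with modified rounds.

**Proof:** The proposed point is feasible and interior. Add $\varepsilon/(3\Delta)$ times the enlarged objective to the enlarged barrier. The terms in each $\alpha_i$ are $\frac83\alpha_i-\ln(\alpha_i(1-\alpha_i))$, and they are minimized at $1/4$. The terms in $x$ are within $N^{-2}/4+\varepsilon/3\le N^{-2}/2$ of their minimum at $\bar x$. Thus no point of equal or lower cost has a barrier value smaller by more than $N^{-2}/2$, which bounds the excess.

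Changing $\alpha_2$ to $1/2$ preserves feasibility and lowers the barrier by $\ln(4/3)>1/4+N^{-2}/2$. This verifies the second condition for centrality.

The enlarged barrier has parameter at most $\nu+4$. The enlarged optimal value lies between $\min_Xcx$ and $f^*$, so the initial gap is at most $\Delta+M/2\le5\Delta/\varepsilon$. By Theorem 1 or 2, the stated number of pivots gives

$$cx+M(\alpha_1+\alpha_2)\le f^*+\varepsilon\Delta .$$

Then $\alpha_1+\alpha_2\le2\Delta/M=\varepsilon/4$, and the conclusion holds with $\theta=4\alpha_1$. □

### Linear Problems

Let $\min\{cx:Ax=b,\ x\ge0\}$ have an optimal solution and integer data of encoding length $\ell$. Some optimal solution lies in $X=[0,U]^n$ for an integer $U=2^{O(\ell)}$. The logarithmic barrier of this box has $\nu=2n$ and a diagonal Hessian. Each pivot, including the generation of its column, then takes $O(mn)$ arithmetic operations and at most one square root.

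Apply Theorem 4 with $\bar x$ the center of the box and a sufficiently small $\varepsilon=2^{-O(\ell)}$. Then move, by the usual purification procedure, to a vertex of the enlarged feasible region whose cost is no greater. Each vertex has coordinates with a common denominator of size $2^{O(\ell)}$, independently of $M$. The vertex obtained therefore has $\alpha_1=\alpha_2=0$ and is optimal. So $O(m^8n\ell)$ pivots of NSA, or $O(m^{3/2}n\ell)$ with modified rounds, followed by purification, solve the linear program exactly.

All of these bounds count pivots in exact real arithmetic, and the lengths of the numbers are not bounded here. The constants were chosen to simplify the proofs, and no claim is made about practical speed. Whether a polynomial bound holds without the pivot in Step 2 is left open.
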